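# Exact Sheppard corrections with optimal rounding error on non-uniformly spaced sets

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask whether the moments of a random variable $X$ can be recovered exactly from those of its rounded value $\operatorname{rd}(X)$, by a formula that uses only a bound on the gaps of the set $\mathbb F$ being rounded to. Let $\mathbb F$ be a discrete set that meets every closed interval of length $h$. For every $k$ we obtain a randomized rounding with $|\operatorname{rd}(x)-x|\le (k+1)h/2$ under which the first $k$ moments of $\operatorname{rd}(X)$ are those of $X$ plus independent, centered binomial noise. The only assumption on $X$ is a finite $k$-th moment. The error bound cannot be lowered even for $\mathbb F=h\mathbb Z$, and within this bound no other correction is valid for all such sets. Existence, optimality and uniqueness also hold when the gap bound is the square root of a quadratic polynomial, with the error measured in gaps and for inputs away from the ends of the range. This covers floating point systems, with or without gradual underflow, in the absence of overflow. We also determine which discrete sets admit exact corrections on the whole real line.

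## 1 Introduction

Averaging more data reduces sampling error, but it does not reduce the bias caused by rounding. When the data are rounded to a grid of spacing $h$, this bias is well understood. The corrections of Sheppard (1897) remove it approximately if the density is regular enough, and randomization removes it exactly. Indeed, if $k$ independent uniform variables on $[-h/2,h/2]$ are added before rounding to nearest, the first $k$ moments of the total error do not depend on the input (Gray & Stockham, 1993; Wannamaker et al., 2000). The error is then at most $(k+1)h/2$. Both theories rest on the periodicity of the grid.

Floating point numbers, companded codes and the levels of imperfect sensors are not periodic. Chen (2021) studied sets about which only a local bound on the gaps is known. Under assumptions on the density, he showed that rounding to nearest and stochastic rounding change each moment by $O(\epsilon^2)$, where $\epsilon$ is the size of the gaps. He also suggested choosing randomized schemes according to the moments one needs. For stochastic rounding, no correction based on the gap bound can remove the $\epsilon^2$ term. With gaps at most $h$, the second moment increases by an amount anywhere in $[0,h^2/4]$, depending on the set and on the distribution.

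In this paper we show that exact corrections of every order exist on such sets, and that irregularity costs nothing in worst-case error. Suppose the discrete set $\mathbb F$ meets every closed interval of length $h$. For each $k\geq1$ there is a randomized rounding to $\mathbb F$ such that

$$
|\operatorname{rd}(x)-x|\le\frac{(k+1)h}{2},\qquad
\mathbb E\big[\operatorname{rd}(X)^j\big]=\mathbb E\Big[\Big(X+\frac h2\sum_{i=1}^{k-1}\sigma_i\Big)^{j}\Big],\quad j=1,\dots,k, \tag{1}
$$

for every $X$ with $\mathbb E|X|^k<\infty$. Here the $\sigma_i$ are fair signs, independent of each other and of $X$. The case $k=1$ is stochastic rounding. For larger $k$ the rounding probabilities solve a small linear program, and, as with dither, points of $\mathbb F$ may themselves be moved.

Both parts of (1) are forced. A smaller error is impossible on the uniform grid (Theorem 3). At this error, the binomial correction is the only one available on all sets with the given gap bound (Theorem 4). In particular, for $k\ge3$ the classical dither correction does not extend to all of them.

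We prove these statements for every gap bound $E(x)$ whose square is a polynomial of degree at most two, for inputs more than $(k+1)/2$ gaps from the ends of the range. Theorem 1 gives existence in this generality. The quadratic form is natural, because a correction of order two already forces a gap bound of this kind (Lemma 1). For floating point numbers the correction is multiplicative and explicit. We also show that a discrete set admits exact corrections on all of $\mathbb R$, of order two or of every order, precisely when it is unbounded in both directions and its gaps grow at most linearly (Theorem 2).

The proof reduces the problem by duality to the positivity of a quadratic form. For the right noise, this form is the one-step correlation of a generalized Ehrenfest urn. The eigenvalues of the urn are nonnegative up to exactly the degree required.

### 1.1 Related work

For uniform grids, Ushakov and Ushakov (2017) use added noise to recover moments from rounded samples, and Plaue and Gutzeit (2026) give sharp bounds on the residual of Sheppard's corrections. Widrow and Kollár (2008) develop approximate noise models for floating point quantization. Akyol and Rose (2013) dither a non-uniform quantizer subtractively after mapping it to a uniform one, so that the reconstruction need not lie in $\mathbb F$. Tanaka and Toda (2015) match the moments of one known distribution on a given grid. We know of no earlier exact corrections, with bounded error and of order $k\ge2$, that are valid for all sets with a given gap bound.

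If arbitrary functions may be applied to the rounded values before averaging, unbiased moment estimates are easy to obtain. One rounds with B-spline probabilities and decodes with the identity of Marsden (1970). This does not give exact formulas for the moments of the rounded numbers themselves, which are what later arithmetic sees. Our lower bound applies to such decoders as well. It is the dimension count familiar from the theory of Strang and Fix (1973). On a uniform grid, many kernels reproduce polynomials with minimal support (Blu et al., 2001), so the uniqueness in Theorem 4 is an effect of irregularity.

Several of our tools are classical. Duality for discrete moment problems, with zeros paired inside gaps, is in Karlin and Studden (1966). On the integers it leads to products $P(y)P(y-1)$; see Infusino et al. (2017), who also give sufficient conditions for realizability and treat other discrete sets. The shift operators of Lemma 2 are those of Askey and Wilson (1985) and Nikiforov et al. (1991). For constant $E$, the chain in Lemma 3 is the Ehrenfest urn, whose spectrum was found by Kac (1947).

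## 2 Setup

### 2.1 Number systems

Let $I$ be an open interval. A *gap bound* is a function $E:I\to(0,\infty)$ of the form

$$
E(x)^2=\kappa x^2+2\gamma x+c_0 .
$$

We absorb the precision $\epsilon$ into $E$ and measure distance in gaps:

$$
d(x,y):=\Big|\int_x^y\frac{\mathrm dz}{E(z)}\Big| .
$$

A set $\mathbb F\subset I$ is a *net* if it has no accumulation point in $I$ and meets every closed subinterval of $I$ of $d$-length one. Consecutive points of a net are at distance at most one, and they may be arbitrarily close. We write $\lfloor x\rfloor$ and $\lceil x\rceil$ for the nearest points of $\mathbb F$ weakly below and above $x$.

Let $s:J\to I$ be an increasing bijection from an open interval $J$ with $s'=E(s)$, so that $d(s(t),s(t'))=|t-t'|$. The inputs that we round with order $k$ are those in

$$
I_k:=\Big\{s(\tau):\ \big[\tau-\tfrac{k+1}2,\ \tau+\tfrac{k+1}2\big]\subset J\Big\}.
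$$

Table 1 lists the main cases. In the first three, $I_k=I$.

| number system | $E(x)$ | $I$ | $s(t)$ |
|---|---|---|---|
| fixed point | $h$ | $\mathbb R$ | $ht$ |
| floating point | $\eta x$ | $(0,\infty)$ | $e^{\eta t}$ |
| floating point, gradual underflow | $\sqrt{h^2+\eta^2x^2}$ | $\mathbb R$ | $(h/\eta)\sinh\eta t$ |
| square root companding | $h\sqrt x$ | $(0,\infty)$ | $(ht/2)^2$ |
| Chebyshev spacing | $\eta\sqrt{1-x^2}$ | $(-1,1)$ | $-\cos\eta t$ |

**Table 1.** Examples of gap bounds.

Consider a binary format with $b$ significant bits, smallest subnormal number $h$, and no upper limit on the exponent. It is a net for the third row with $\eta=2^{1-b}$, because the gap containing $x$ has length at most $\max(h,\eta|x|)$. A finite range is handled by shrinking $I$.

### 2.2 Randomized rounding and exact corrections

A *rounding function* on an interval assigns measurably to each $x$ a probability distribution on $\mathbb F$. We write $\operatorname{rd}(x)$ for a sample from it, drawn with fresh randomness at each use, and put $\operatorname{err}(x):=\operatorname{rd}(x)-x$.

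**Definition 1.** A rounding function has *exact corrections of order $k$* if, for $j=1,\dots,k$,

$$
\mathbb E\big[\operatorname{rd}(x)^j\big]=M_j(x)
$$

for all $x$ in its domain, where $M_j$ is a polynomial of degree exactly $j$.

Subject to integrability, this gives $\mathbb E[\operatorname{rd}(X)^j]=\mathbb E[M_j(X)]$. These equations are triangular and invertible. Each $\mathbb E[X^j]$ is therefore an affine combination of the first $j$ moments of $\operatorname{rd}(X)$, with coefficients that do not depend on the law of $X$.

### 2.3 A basic bound

**Lemma 1.** Suppose $\operatorname{rd}$ has exact corrections of order two. There is a polynomial $V$ of degree at most two such that

$$
(m-y)(y'-m)\le V(m)
$$

whenever $y<y'$ are consecutive points of $\mathbb F$ and $m=M_1(x)$ for some $x$ in the domain.

*Proof.* The variance $M_2(x)-M_1(x)^2$ is a polynomial $V$ of degree at most two in $m=M_1(x)$. Now take expectations in $(\operatorname{rd}(x)-y)(\operatorname{rd}(x)-y')\ge0$. ∎

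In particular, a gap whose midpoint $m$ is a value of the mean has length at most $2\sqrt{V(m)}$. This is the reason for our choice of gap bounds.

## 3 Higher order moment corrections

Differentiating $s'=E(s)$ gives $s''=\kappa s+\gamma$, and we use this equation to extend $s$ to $\mathbb R$. Let $S$ solve $S''=\kappa S$ with $S(0)=0$ and $S'(0)=1$. Put $C=S'$ and $\Gamma(u)=\int_0^uS$. Thus $S(u)=\sinh(\sqrt\kappa\,u)/\sqrt\kappa$, which is $u$ when $\kappa=0$, and $C^2-\kappa S^2=1$. By uniqueness for the differential equation,

$$
s(t\pm u)=C(u)s(t)+\gamma\Gamma(u)\pm S(u)s'(t). \tag{2}
$$

In particular,

$$
s(b)-s(a)=2S\Big(\frac{b-a}2\Big)\,s'\Big(\frac{a+b}2\Big). \tag{3}
$$

Suppose $I_k$ is not empty. Then $C>0$ on $[-k/2,k/2]$ and $S>0$ on $(0,k]$. This is clear for $\kappa\ge0$. For $\kappa<0$, the sinusoid $s'$ is positive on $J$, so $k+1<\pi/\sqrt{-\kappa}$, which gives the claim.

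For $a\pm\frac12\in J$, define the quadratic whose zeros are the ends of a longest permitted gap:

$$
Q_a(y):=\big(y-s(a-\tfrac12)\big)\big(y-s(a+\tfrac12)\big).
$$

**Lemma 2.** Let $y=s(t)$ with $t\in J$.

(i) For a polynomial $P$ and $u>0$, the expressions

$$
A_uP(y):=\frac{P(s(t+u))+P(s(t-u))}{2},\qquad B_uP(y):=\frac{P(s(t+u))-P(s(t-u))}{2s'(t)}
$$

are polynomials in $y$. Up to terms of lower degree, $A_uy^j=C(ju)y^j$ and $B_uy^j=S(ju)y^{j-1}$.

(ii) $Q_a(y)=\big(s(t-\tfrac12)-s(a)\big)\big(s(t+\tfrac12)-s(a)\big)$.

*Proof.* Raise (2) to the power $j$ and use $s'(t)^2=\kappa y^2+2\gamma y+c_0$. The even powers of $s'(t)$ give $A_uy^j$, and the odd powers give $B_uy^j$. The coefficients of $y^j$ and $y^{j-1}$, respectively, are

$$
\sum_i\binom j{2i}\kappa^iC(u)^{j-2i}S(u)^{2i}=C(ju),\qquad
\sum_i\binom j{2i+1}\kappa^iC(u)^{j-2i-1}S(u)^{2i+1}=S(ju),
$$

by de Moivre's formula. This proves (i).

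By (2), the right side of (ii) equals

$$
\big(C(\tfrac12)y+\gamma\Gamma(\tfrac12)-s(a)\big)^2-S(\tfrac12)^2E(y)^2 .
$$

This is a monic quadratic in $y$, since $C^2-\kappa S^2=1$. It vanishes at $t=a\pm\frac12$, so it is $Q_a$. ∎

We now define the noise that our rounding will imitate. It depends on the gap bound but not on $\mathbb F$.

**Definition 2.** For $k\ge1$ and $x=s(\tau)\in I_k$, let

$$
t_j=\tau+j-\tfrac{k-1}2,\qquad z_j=s(t_j),\qquad j=0,\dots,k-1 .
$$

The random variable $Z_k(x)$ takes the value $z_j$ with probability

$$
w_j\ \propto\ \frac1{E(z_j)\prod_{i\ne j}|z_j-z_i|}. \tag{4}
$$

**Lemma 3.** Let $x\in I_k$ and $Z=Z_k(x)$.

(i) If $2n\le k$, then $\mathbb E\big[Q_{a_1}(Z)\cdots Q_{a_n}(Z)\big]\ge0$ for all $a_1,\dots,a_n$ with $a_i\pm\frac12\in J$.

(ii) For $j\le k$, $\mathbb E[Z_k(x)^j]$ is a polynomial in $x$ of degree exactly $j$.

*Proof.* We realize $Z$ as the midpoint of one step of a reversible chain. Let $u_i=\tau+i-k/2$ for $i=0,\dots,k$, so that $t_j$ is the midpoint of $u_j$ and $u_{j+1}$. Given $Z=z_j$, let $(U,U')$ be the pair $s(u_j),s(u_{j+1})$ in uniformly random order. Then $(U,U')$ is exchangeable. Given $U=s(u_i)$, the step goes up with probability $w_i/(w_{i-1}+w_i)$, where $w_{-1}=w_k=0$.

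We claim that this probability equals

$$
p_i:=\frac{x-s(u_i-k/2)}{s(u_i+k/2)-s(u_i-k/2)}. \tag{5}
$$

By (3),

$$
p_i=\frac{S(\frac{k-i}2)\,s'(\tau-\frac{k-i}2)}{S(\frac k2)\,s'(u_i)},\qquad
1-p_i=\frac{S(\frac i2)\,s'(\tau+\frac i2)}{S(\frac k2)\,s'(u_i)} .
$$

Hence $p_0=1$ and $p_k=0$, as required. Applying (3) to each factor of (4) gives

$$
\frac1{w_j}\ \propto\ \prod_{l=1}^{j}S(\tfrac l2)\ \prod_{l=1}^{k-1-j}S(\tfrac l2)\ \prod_{l=j}^{j+k-1}s'\big(\tau+\tfrac{l-k+1}2\big).
$$

For $1\le i\le k-1$ it follows that

$$
\frac{w_i}{w_{i-1}}=\frac{S(\frac{k-i}2)\,s'(\tau-\frac{k-i}2)}{S(\frac i2)\,s'(\tau+\frac i2)}=\frac{p_i}{1-p_i}, \tag{6}
$$

and the claim is proved.

With $y=s(u_i)$, equations (2) and (5) give

$$
(2p_i-1)\,s'(u_i)=\frac{x-C(k/2)\,y-\gamma\Gamma(k/2)}{S(k/2)} .
$$

So for every polynomial $P$ we have $\mathbb E[P(U')\mid U]=KP(U)$, where

$$
KP(y):=A_1P(y)+\frac{x-C(k/2)\,y-\gamma\Gamma(k/2)}{S(k/2)}\,B_1P(y).
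$$

By Lemma 2(i),

$$
Ky^j=\lambda_jy^j+\frac{S(j)}{S(k/2)}\,xy^{j-1}+R_j(x,y), \tag{7}
$$

where $R_j$ is a polynomial of total degree less than $j$ and

$$
\lambda_j=C(j)-\frac{C(k/2)S(j)}{S(k/2)}=\frac{S(k/2-j)}{S(k/2)} .
$$

Since $S$ is strictly increasing on $[-k/2,k/2]$, we have $\lambda_j\ge0$ for $j\le k/2$, and $\lambda_j<1$ for $1\le j\le k$.

To prove (i), give the polynomials of degree at most $n$ the inner product $\mathbb E[P(U)R(U)]$. It is nondegenerate because $U$ takes $k+1>n$ values. By (7), $K$ maps this space to itself and has eigenvalues $\lambda_0,\dots,\lambda_n\ge0$. By exchangeability, $K$ is self-adjoint. Therefore

$$
\mathbb E[P(U)P(U')]=\mathbb E[P(U)\,KP(U)]\ge0 .
$$

Take $P(y)=\prod_i(y-s(a_i))$. By Lemma 2(ii), $P(U)P(U')=\prod_iQ_{a_i}(Z)$, which gives (i).

To prove (ii), use $\mathbb E[U'^{\,j}]=\mathbb E[U^j]$ and (7) to get

$$
(1-\lambda_j)\,\mathbb E[U^j]=\frac{S(j)}{S(k/2)}\,x\,\mathbb E[U^{j-1}]+\mathbb E[R_j(x,U)] .
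$$

By induction, $\mathbb E[U^j]$ is a polynomial in $x$ of degree exactly $j$ for $j\le k$. Also $\mathbb E[U^j]=\mathbb E[(A_{1/2}y^j)(Z)]$, which is $C(j/2)\,\mathbb E[Z^j]$ plus a fixed combination of lower moments of $Z$. Since $C(j/2)>0$, a second induction proves (ii). ∎

Fix $x=s(\tau)\in I_k$. Write $\alpha=z_0$ and $\beta=z_{k-1}$, and let

$$
W=\{y\in I:\ d(x,y)\le(k+1)/2\}.
$$

Thus $W$ extends one gap beyond $[\alpha,\beta]$ on each side. We call a polynomial *elementary* if it has the form

$$
(y-\alpha)^\mu(\beta-y)^\nu\prod_{i=1}^nQ_{a_i}(y),\qquad \mu,\nu\in\{0,1\},\quad n\ge0,\quad |a_i-\tau|\le k/2 . \tag{8}
$$

The linear factors will keep the rounded value inside $W$. They can be absorbed because the family (4) is stable under multiplication by them.

**Lemma 4.** If $T$ is elementary of degree at most $k$, then $\mathbb E[T(Z_k(x))]\ge0$.

*Proof.* If $n=0$, then $T\ge0$ on $[\alpha,\beta]$. Otherwise, put $k'=k-\mu-\nu$, so that $k'\ge2n\geq 2$. Multiplying (4) by $z_j-\alpha$ removes the atom at $z_0$ and cancels the factor $|z_j-z_0|$ in every other weight. The factor $\beta-z_j$ does the same at $z_{k-1}$. The weights $(z_j-\alpha)^\mu(\beta-z_j)^\nu w_j$ are therefore a positive multiple of the law of $Z_{k'}(x')$, where $x'=s(\tau+(\mu-\nu)/2)\in I_{k'}$. Now apply Lemma 3(i) to $Z_{k'}(x')$. ∎

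**Lemma 5.** Let $G\subset W$ be a finite set with $\min G\le\alpha$ and $\max G\ge\beta$, whose consecutive points are at distance at most one. Every polynomial $T$ that is positive on $G$ is a nonnegative combination of elementary polynomials of degree at most $\deg T$.

*Proof.* Let $\mathcal K_m$ be the cone generated by the elementary polynomials of degree at most $m$.

As $a$ runs from $\tau-k/2$ to $\tau+k/2$, the midpoint of the zeros of $Q_a$ moves continuously from below $\alpha$ to above $\beta$. So for each $v\in[\alpha,\beta]$ there is such an $a$ with

$$
(y-v)^2=Q_a(y)+\text{a positive constant}. \tag{9}
$$

Taking $v=\alpha$ and $v=\beta$ removes repeated linear factors from a product of two elementary polynomials. Hence $\mathcal K_m\mathcal K_l\subset\mathcal K_{m+l}$.

We next identify three kinds of factors in these cones.

(a) The polynomials $y-r$ with $r\le\alpha$, and $r-y$ with $r\ge\beta$, lie in $\mathcal K_1$.

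(b) Every square $(y-v)^2$ lies in $\mathcal K_2$. This follows from (9) if $v\in[\alpha,\beta]$, and from (a) otherwise. Hence every monic quadratic without real zeros lies in $\mathcal K_2$.

(c) If $r$ and $r'$ lie in the same gap of $G$, then $(y-r)(y-r')\in\mathcal K_2$. Indeed, the gap lies in an interval $[v,v']\subset W$ of $d$-length one. Writing $r$ and $r'$ as convex combinations of $v$ and $v'$ expresses the product as a convex combination of $(y-v)^2$, $(y-v')^2$ and $(y-v)(y-v')$. The last of these is some $Q_a$ with $|a-\tau|\le k/2$.

Since $T>0$ on $G$, it has an even number of zeros in each gap of $G$, counted with multiplicity. Its other real zeros lie below $\min G$ or above $\max G$. So $T$ is a constant times a product of factors of types (a), (b) and (c), each of which is positive on $G$. The constant is therefore positive, and $T\in\mathcal K_{\deg T}$. ∎

**Theorem 1.** Let $E$ be a gap bound, let $\mathbb F$ be any net for $E$, and let $k\ge1$. There is a rounding function $\operatorname{rd}:I_k\to\mathbb F$ such that, for every $x\in I_k$:

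(i) $d(x,\operatorname{rd}(x))\le(k+1)/2$, and $\operatorname{rd}(x)$ takes at most $k+1$ values;

(ii) $\mathbb E[\operatorname{rd}(x)^j]=\mathbb E[Z_k(x)^j]$ for $j=1,\dots,k$.

In particular, $\operatorname{rd}$ has exact corrections of order $k$, and the polynomials $M_j$ depend only on $E$ and $k$. For every $X$ with values in $I_k$ and $\mathbb E|X|^k<\infty$, we have $\mathbb E[\operatorname{rd}(X)^j]=\mathbb E[M_j(X)]$ for $j\le k$.

*Proof.* Fix $x$ and let $G=\mathbb F\cap[\lfloor\alpha\rfloor,\lceil\beta\rceil]$. Because $\mathbb F$ is a net, $G$ satisfies the hypotheses of Lemma 5.

Suppose the vector $(\mathbb E[Z_k(x)^j])_{j=1}^k$ lies outside the convex hull of the points $(y,y^2,\dots,y^k)$, $y\in G$. A strictly separating hyperplane then gives a polynomial $T$ of degree at most $k$ with $T>0$ on $G$ and $\mathbb E[T(Z_k(x))]<0$. This contradicts Lemmas 4 and 5. So the vector lies in the hull, and by Carathéodory's theorem at most $k+1$ points are needed to represent it. The weights of this representation give a distribution satisfying (i) and (ii).

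To make the choice measurable, enumerate the subsets of $\mathbb F$ with at most $k+1$ points, and for each $x$ use the first one that supports such a distribution. The set of $x$ for which a given subset works is closed in $I_k$. On that set the probabilities are the expectations of the Lagrange basis polynomials at $Z_k(x)$, which are continuous in $x$.

Lemma 3(ii) shows that the corrections are exact. Finally, (i) and (2) bound $|\operatorname{rd}(x)|$ by a constant times $1+|x|$, so we may integrate over the law of $X$. ∎

The probabilities can be computed from $k+1$ linear equations in at most $2k+2$ nonnegative unknowns. To see this, replace $G$ by a minimal subset with the same ends and with gaps at most one. Any three consecutive points of this subset span a distance greater than one, while the whole subset spans at most $k+1$.

### 3.1 Fixed and floating point systems

**Corollary 1.** Let $\operatorname{rd}$ be as in Theorem 1, let $X$ take values in $I$ with $\mathbb E|X|^k<\infty$, and let $1\le j\le k$.

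(i) If $E(x)=h$ on $\mathbb R$, then (1) holds. The mean is preserved. For $j\ge2$, the $j$-th cumulant of $\operatorname{rd}(X)$ equals that of $X$ plus

$$
(k-1)(2^j-1)\frac{\mathsf B_j}{j}\,h^j,
$$

where $\mathsf B_j$ is the $j$-th Bernoulli number.

(ii) If $E(x)=\eta x$ on $(0,\infty)$, then $|\log(\operatorname{rd}(x)/x)|\le(k+1)\eta/2$ and

$$
\mathbb E\big[\operatorname{rd}(X)^j\big]=\mathbb E\big[X^j\big]\prod_{i=1}^{k-1}\frac{\cosh((i-j)\eta/2)}{\cosh(i\eta/2)} .
$$

*Proof.* In case (i), formula (4) gives $w_j\propto\binom{k-1}j$. So $Z_k(x)$ has the law of $x+\frac h2\sum_{i=1}^{k-1}\sigma_i$ with independent fair signs. The cumulants of the noise come from the Taylor series of $(k-1)\log\cosh(h\theta/2)$.

In case (ii), put $\rho=e^{-\eta}$. Then (6) reads $w_i/w_{i-1}=\rho^i(1-\rho^{k-i})/(1-\rho^i)$. By the $q$-binomial theorem, $\sum_iw_iv^i$ is proportional to $\prod_{i=1}^{k-1}(1+\rho^iv)$. Thus $Z_k(x)$ has the law of $x\exp(\frac\eta2\sum_{i=1}^{k-1}\sigma_i)$, where the signs are independent and $\mathbb P[\sigma_i=1]=1/(1+e^{i\eta})$. Taking the $j$-th moment gives the formula. ∎

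For comparison, Sheppard's correction to the $j$-th cumulant is $\mathsf B_jh^j/j$. The law in (ii) is a $q$-binomial distribution of the kind studied by Kemp and Kemp (1991). The product in (ii) equals one for $j=k$, so the $k$-th moment needs no correction. For $j=1$ it equals $1/\cosh((k-1)\eta/2)$, so multiplying the input by $\cosh((k-1)\eta/2)$ makes the scheme unbiased instead. Negative numbers are rounded by symmetry.

Since these identities hold for every input, they persist through a computation.

**Corollary 2.** Suppose an algorithm performs $n$ roundings by the scheme of Theorem 1. The $i$-th argument $x_i$ may depend on the data and on all earlier results. Define $\delta_i$ as follows:

(i) $\delta_i=\operatorname{err}(x_i)$, if $E(x)=h$ on $\mathbb R$;

(ii) $\delta_i=\operatorname{err}(x_i)/x_i$, if $E(x)=\eta x$ on $(0,\infty)$, the scheme is extended by symmetry, and the arguments are nonzero.

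Let $m_j$ be the $j$-th moment of $Z_k(0)$ in case (i), and of $Z_k(1)-1$ in case (ii). Then, for any data,

$$
\mathbb E\big[\delta_1^{j_1}\cdots\delta_n^{j_n}\big]=m_{j_1}\cdots m_{j_n}\qquad\text{for all }0\le j_1,\dots,j_n\le k .
$$

*Proof.* The $\delta_i$ are bounded. For $j\le k$, the conditional expectation of $\delta_i^j$ given everything before the $i$-th rounding is $m_j$. Condition successively for $i=n,\dots,1$. ∎

Probabilistic error analysis often assumes independent rounding errors (Higham & Mary, 2019), while stochastic rounding guarantees mean independence (Connolly et al., 2021). Corollary 2 gives the mixed moments of independent, identically distributed errors up to degree $k$ in each.

### 3.2 Sets that admit corrections

**Theorem 2.** For a set $\mathbb F\subset\mathbb R$ without accumulation points, the following are equivalent.

(i) Some rounding function $\mathbb R\to\mathbb F$ has exact corrections of order two.

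(ii) $\mathbb F$ is unbounded above and below, and there is a constant $D$ such that $y'-y\le D(1+\min(|y|,|y'|))$ for all consecutive points $y<y'$.

(iii) For every $k$, some rounding function $\mathbb R\to\mathbb F$ has exact corrections of order $k$.

*Proof.* Assume (i). The mean $M_1(x)$ takes every real value, so $\mathbb F$ is unbounded in both directions. For a gap with $y\ge1$, Lemma 1 with $m=2y$ gives $y(y'-2y)\le V(2y)$, so $y'\le D'y$ for a constant $D'$. Gaps with $y'\le-1$ are symmetric, and only finitely many gaps remain. This proves (ii).

If (ii) holds, then $\mathbb F$ is a net for $E(x)=\eta\sqrt{1+x^2}$ when $\eta$ is large enough. Theorem 1 then gives (iii), which contains (i). ∎

## 4 Optimality and uniqueness

We first show that the error bound in Theorem 1 cannot be improved. This remains true on a regular net, for corrections that are tailored to that net and need not be polynomial.

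**Theorem 3.** Let $x_0\in I_k$, and let $\mathbb F$ be the net of all points of $I$ at integer distance from the atoms of $Z_k(x_0)$. Suppose $d(x,\operatorname{rd}(x))\le r<(k+1)/2$ on a neighborhood $N$ of $x_0$. Then there are no functions $g_1,\dots,g_k$ on $\mathbb F$ such that

$$
\mathbb E[g_j(\operatorname{rd}(X))]=\mathbb E[X^j],\qquad j=1,\dots,k,
$$

for all $X$ with a smooth density compactly supported in $N$. In particular, $\operatorname{rd}$ does not have exact corrections of order $k$.

*Proof.* After shrinking $N$, the only points of $\mathbb F$ within distance $r$ of a point of $N$ are the $k$ atoms $z_i$ of $Z_k(x_0)$. On $N$, every function $x\mapsto\mathbb E[g(\operatorname{rd}(x))]$ then lies in the span of the $k$ functions $x\mapsto\mathbb P[\operatorname{rd}(x)=z_i]$. The stated identities would give $\mathbb E[g_j(\operatorname{rd}(x))]=x^j$ for almost every $x\in N$. Together with $g_0=1$, this puts $k+1$ linearly independent functions in that span, which is impossible. ∎

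For $E(x)=h$, a suitable choice of $x_0$ gives $\mathbb F=h\mathbb Z$. Thus, with an error budget $R\ge h$, the largest order of correction available on all sets with gaps at most $h$ is exactly the integer part of $2R/h-1$.

We turn to uniqueness. Fix $x\in I_k$. Call $(m_1,\dots,m_k)$ *universal at $x$* if every net $\mathbb F$ supports a random variable $Y$ with $d(x,Y)\le(k+1)/2$ and $\mathbb E[Y^j]=m_j$ for $j\le k$. Let $L$ be the linear functional on polynomials of degree at most $k$ with $L(1)=1$ and $L(y^j)=m_j$.

**Lemma 6.** If $(m_1,\dots,m_k)$ is universal at $x$, then $L(T)\ge0$ for every elementary $T$ of degree at most $k$.

*Proof.* Let $T$ be given by (8). We construct a net in the coordinate $t$. Start with $\mathbb Z\cap J$, delete the points in the open intervals $(a_i-\frac12,a_i+\frac12)$, and then add all the endpoints $a_i\pm\frac12$. A closed unit interval that contains a deleted point also contains one of these endpoints. So the resulting set still meets every closed unit interval in $J$. At each of its points, $\prod_iQ_{a_i}(s(t))\ge0$.

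Fix $\theta\in(0,1)$. If $\mu=1$, replace the points at or below $t_0-\theta$ by those of $t_0-\theta,\ t_0-\theta-1,\dots$ that lie in $J$. If $\nu=1$, make the symmetric change at $t_{k-1}+\theta$. The image under $s$ is still a net $\mathbb F$. Among the new points, only $s(t_0-\theta)$ and $s(t_{k-1}+\theta)$ can lie in $W$.

Let $T_\theta$ be (8) with $\alpha$ replaced by $s(t_0-\theta)$ and $\beta$ by $s(t_{k-1}+\theta)$. Then $T_\theta\ge0$ on $\mathbb F\cap W$, so $L(T_\theta)\ge0$. Let $\theta\to0$. ∎

**Theorem 4.** For $x\in I_k$, the only vector that is universal at $x$ is the vector of the first $k$ moments of $Z_k(x)$.

*Proof.* That vector is universal by Theorem 1. Conversely, let $L$ come from a universal vector, and put $\omega(y)=\prod_{j=0}^{k-1}(y-z_j)$.

Two adjacent factors of $\omega$ combine as $(y-z_j)(y-z_{j+1})=Q_{t_j+1/2}(y)$. Pairing the factors from the right leaves at most the factor $y-\alpha$, so $\omega$ is elementary. Setting aside $\beta-y$ first and then pairing in the same way shows that $-\omega$ is elementary. By Lemma 6, $L(\omega)=0$. Lagrange interpolation now gives numbers $v_j$ with sum one such that

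$$
L(T)=\sum_{j=0}^{k-1}v_jT(z_j)\qquad\text{whenever }\deg T\le k .
$$

Fix $j\in\{0,\dots,k-2\}$, and slide the zeros $z_j$ and $z_{j+1}$ together:

$$
\omega_u(y):=\big(y-s(t_j+u)\big)\big(y-s(t_{j+1}+u)\big)\prod_{i\ne j,j+1}(y-z_i).
$$

Pair the remaining factors outward from this pair. At most the factors at $\alpha$ and $\beta$ are left over. So, for one fixed choice of sign, $\pm\omega_u$ is elementary for all small $|u|$. By Lemma 6, the smooth function $u\mapsto L(\omega_u)$ does not change sign near $0$. It vanishes at $0$, and hence so does its derivative. Computing the derivative gives

$$
v_jE(z_j)\,\omega'(z_j)+v_{j+1}E(z_{j+1})\,\omega'(z_{j+1})=0 .
$$

The signs of $\omega'(z_j)$ alternate, so $v_jE(z_j)|\omega'(z_j)|$ does not depend on $j$. By (4), $v_j=w_j$. ∎

### 4.1 Unbounded errors on uniform meshes

One could allow occasional large errors in the hope of a smaller $k$-th moment of the error. In fixed point this gains at most a constant factor in the $L^k$ norm.

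**Theorem 5.** Let $k$ be even and $\mathbb F=h\mathbb Z$. Suppose $\mathbb E[\operatorname{err}(x)^j]=m_j$ is finite and independent of $x\in\mathbb R$ for $j\le k$. Then $m_k^{1/k}\ge kh/(2\pi e)$.

*Proof.* Let $X$ be uniform on $[0,h)$ and put $\Theta=2\pi\operatorname{err}(X)/h$. Since $e^{i\Theta}=e^{-2\pi iX/h}$, conditioning on $X$ gives $\mathbb E[\Theta^je^{i\Theta}]=0$ for $0\le j\le k$. Hence

$$
1=\mathbb E\Big[e^{i\Theta}\Big(e^{-i\Theta}-\sum_{j<k}\frac{(-i\Theta)^j}{j!}\Big)\Big]\le\frac{\mathbb E[\Theta^k]}{k!}=\Big(\frac{2\pi}h\Big)^k\frac{m_k}{k!}.
$$

Now use $k!\ge(k/e)^k$. ∎

The scheme in (1) has $m_k^{1/k}\le(k-1)h/2$ on every net, which is within a factor $\pi e$ of this bound.

## 5 Example

Let $\mathbb F$ contain the numbers $2,\ 2.5,\ 3,\ 3.5,\ 4,\ 5,\ 6,\ 7,\ 8$, continued with unit spacing in both directions. On $[2,8]$ these are the floating point numbers with three significant bits. We take $h=1$ and round near $4$, where the spacing doubles. Stochastic rounding has error variance $0$ at $x=4$ and $1/4$ at $x=4.5$. Table 2 gives probabilities satisfying Theorem 1, for which the error moments at the two inputs agree.

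| $k$ | $x$ | $2.5$ | $3$ | $3.5$ | $4$ | $5$ | $6$ | first $k$ error moments |
|---|---|---|---|---|---|---|---|---|
| 2 | 4 | | | 1/3 | 1/2 | 1/6 | | $0,\ 1/4$ |
| 2 | 4.5 | | | | 1/2 | 1/2 | | $0,\ 1/4$ |
| 3 | 4 | | 1/4 | | 1/2 | 1/4 | | $0,\ 1/2,\ 0$ |
| 3 | 4.5 | | | 1/5 | 1/4 | 1/2 | 1/20 | $0,\ 1/2,\ 0$ |
| 4 | 4 | 9/70 | | 3/10 | 1/4 | 3/10 | 3/140 | $0,\ 3/4,\ 0,\ 21/16$ |
| 4 | 4.5 | | 1/8 | | 3/8 | 3/8 | 1/8 | $0,\ 3/4,\ 0,\ 21/16$ |

**Table 2.** Rounding probabilities near a change of spacing.

With $k=4$ and $Y=\operatorname{rd}(X)$, every $X$ with a finite fourth moment satisfies

$$
\begin{aligned}
\mathbb E[X]&=\mathbb E[Y], & \mathbb E[X^2]&=\mathbb E[Y^2]-\tfrac34,\\
\mathbb E[X^3]&=\mathbb E[Y^3]-\tfrac94\mathbb E[Y], & \mathbb E[X^4]&=\mathbb E[Y^4]-\tfrac92\mathbb E[Y^2]+\tfrac{33}{16}.
\end{aligned}
$$

The same four formulas hold on every other net with $h=1$.

We can also see directly why the classical correction fails. For $k=3$, uniform dither on $\mathbb Z$ has error at most $2$ and error moments $0,\ 1/3,\ 0$. Take $x=0$ and a net whose points in $[-2,2]$ are $-\frac98,\ -\frac16,\ \frac56,\ \frac{11}6$. The polynomial

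$$
T(y)=\big(y+\tfrac98\big)\big(y+\tfrac16\big)\big(y-\tfrac56\big)
$$

is nonnegative at these points. A random variable $Y$ with moments $0,v,0$ has $\mathbb E[T(Y)]=\frac{11}{24}v-\frac5{32}$. The classical value $v=1/3$ gives $-1/288$, so it cannot be attained on these points. The binomial value $v=1/2$ gives $7/96$.

## 6 Conclusions

Exact corrections for rounding do not require a periodic grid. Under a gap bound with quadratic square, and away from the ends of the range, $k$ moments can be corrected exactly with an error of at most $(k+1)/2$ gaps. No regularity of the set or of the distribution is needed. The most regular sets already require this error, and at this error exactly one correction works for all sets.

Irregularity does have a cost in variance. In fixed point, for $k\ge2$, the error variance is $(k-1)h^2/4$, against $(k+1)h^2/12$ for classical dither on a uniform grid. The two agree for $k=2$, and their ratio is always below three. Theorem 4 shows that this cost is unavoidable for a correction valid on all sets at the optimal error.

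We have not found a closed form for the rounding probabilities for general $k$. Nor have we determined how much smaller the error can be if the corrections need only hold asymptotically for smooth densities, as in Sheppard's original setting.

## References

Akyol, E., & Rose, K. (2013). On constrained randomized quantization. *IEEE Transactions on Signal Processing*, 61(13), 3291–3302.

Askey, R., & Wilson, J. (1985). Some basic hypergeometric orthogonal polynomials that generalize Jacobi polynomials. *Memoirs of the American Mathematical Society*, 54(319).

Blu, T., Thévenaz, P., & Unser, M. (2001). MOMS: Maximal-order interpolation of minimal support. *IEEE Transactions on Image Processing*, 10(7), 1069–1080.

Chen, T. (2021). Non-asymptotic moment bounds for random variables rounded to non-uniformly spaced sets. *Stat*, 10(1). arXiv:2007.11041.

Connolly, M. P., Higham, N. J., & Mary, T. (2021). Stochastic rounding and its probabilistic backward error analysis. *SIAM Journal on Scientific Computing*, 43(1), A566–A585.

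Gray, R. M., & Stockham, T. G. (1993). Dithered quantizers. *IEEE Transactions on Information Theory*, 39(3), 805–812.

Higham, N. J., & Mary, T. (2019). A new approach to probabilistic rounding error analysis. *SIAM Journal on Scientific Computing*, 41(5), A2815–A2835.

Infusino, M., Kuna, T., Lebowitz, J. L., & Speer, E. R. (2017). The truncated moment problem on $\mathbb N_0$. *Journal of Mathematical Analysis and Applications*, 452(1), 433–468. arXiv:1504.02989.

Kac, M. (1947). Random walk and the theory of Brownian motion. *American Mathematical Monthly*, 54(7), 369–391.

Karlin, S., & Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Kemp, A. W., & Kemp, C. D. (1991). Weldon's dice data revisited. *The American Statistician*, 45(3), 216–222.

Marsden, M. J. (1970). An identity for spline functions with applications to variation-diminishing spline approximation. *Journal of Approximation Theory*, 3(1), 7–49.

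Nikiforov, A. F., Suslov, S. K., & Uvarov, V. B. (1991). *Classical Orthogonal Polynomials of a Discrete Variable*. Springer.

Plaue, M., & Gutzeit, M. (2026). Some explicit non-asymptotic error bounds for Sheppard's corrections to the mean and variance. arXiv:2612.12961.

Sheppard, W. F. (1897). On the calculation of the most probable values of frequency-constants, for data arranged according to equidistant division of a scale. *Proceedings of the London Mathematical Society*, s1-29(1), 353–380.

Strang, G., & Fix, G. (1973). A Fourier analysis of the finite element variational method. In *Constructive Aspects of Functional Analysis*. Edizioni Cremonese.

Tanaka, K., & Toda, A. A. (2015). Discretizing distributions with exact moments: Error estimate and convergence analysis. *SIAM Journal on Numerical Analysis*, 53(5), 2158–2177.

Ushakov, N., & Ushakov, V. (2017). Statistical analysis of rounded data: Recovering of information lost due to rounding. *Journal of the Korean Statistical Society*, 46(3), 426–437.

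Wannamaker, R. A., Lipshitz, S. P., Vanderkooy, J., & Wright, J. N. (2000). A theory of nonsubtractive dither. *IEEE Transactions on Signal Processing*, 48(2), 499–516.

Widrow, B., & Kollár, I. (2008). *Quantization Noise*. Cambridge University Press.
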